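\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}

\title{Moment-Based Estimation of Diffusion in Sparse Networks with Unrecorded Injection Points: A Phase Transition in the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In the latent-diffusion-observed-adoption model, news crosses each link of a network with probability $q$ per period, a newly informed individual adopts with probability $p$, and only adoption is seen. The likelihood is a sum over exponentially many histories. Stephan (2023a) avoids this sum by using each individual once, at the earliest date at which news from an injection point (IP) can reach her. The resulting formulas extend to at most three links from the IPs, and that paper closes by asking for formulas that allow longer horizons. This paper provides closed-form moment conditions for every network and every date. It then shows that, when some IPs may be unrecorded, the precision with which $q$ can be estimated undergoes a phase transition.

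The moment conditions involve only an individual and her friends. If $Y_{it}$ indicates that $i$ has adopted by date $t$ and $X_{it}$ counts her friends who have, the simplest one is
\[
E\Big[(p-Y_{i,t+1})-(p-Y_{it})(1-q/p)^{X_{it}}\Big]=0 .
\]
From the whole family I construct an estimator and a confidence interval that are computed in time $N^{1+o(1)}$ for $N$ individuals. The rate results assume that degrees are at most $N^{o(1)}$ and that on $N^{1-o(1)}$ occasions an individual with an informed friend stays uninformed. Two designs are covered. With a \emph{short horizon}, $T\le N^{o(1)}$ exchanges are observed and $N^{1-o(1)}$ of the IPs are recorded, so that $p$ can be estimated. With a \emph{full horizon}, the diffusion is followed until everybody is informed, and one connected network with one unknown IP is allowed.

The estimation error for $q$ is at most $N^{-\beta/2+o(1)}$. The exponent $\beta$ equals one exactly when
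\begin{equation}\label{thr}
\begin{aligned}
q&\le 2p &&\text{(short horizon)},\\
(1-p)(1-q)&\ge \max\{1-2p,0\}^2 &&\text{(full horizon)}.
\end{aligned}
\end{equation}
Otherwise $\beta$ lies in $(0,1)$ and is the saddle value of the harmonic measure of two explicit discs. For $T=1$ and for the full horizon, \emph{no estimator has a better worst-case exponent}, even if $p$ is known and all but a vanishing fraction of the IPs are recorded. For the other short horizons, the optimal exponent lies between these two. The upper bounds also hold when all IPs are recorded, as in Stephan (2023a). In that case I prove optimality only under \eqref{thr}, or when degrees are $o(\log N)$.

Two strands of research are relevant. The first concerns partially observed diffusion. Banerjee et al.\ (2013) estimate a richer version of the model by simulated moments, and Stephan (2023b) approximates the likelihood by trimming. Lokhov (2016) uses message passing, and He et al.\ (2016) learn influence functions when activations are missing at random. These papers work with many independent villages or cascades. None of them gives an optimal rate for $q$ or a threshold such as \eqref{thr}.

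The second strand supplies methods. The moment conditions are corrected estimating equations in the sense of Nakamura (1990). Goel et al.\ (2019) use a similar factor-by-factor correction for Ising models with missing entries. Honor\'e and Tamer (2006) handle unknown initial conditions by linear programming. The closest work mathematically is on lossy population recovery (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017), where the rate for estimating a probability changes at erasure probability $1/2$. From it I take the idea that thinning restricts a generating function to a disc. Here there are two discs, and the parameter is the dilation that makes the two observed restrictions fit together. Continuing one restriction to the other disc does not give the right exponent. Saddle values of potentials are classical in the approximation of piecewise analytic functions (Walsh, 1969; Fuchs, 1978).

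Section 2 states the model and Section 3 derives the moment conditions. Section 4 presents the estimator and the two main theorems. Section 5 compares designs and Section 6 concludes. The Appendix contains the proofs of the main theorems.

\section{The Model}

There are $N$ individuals, linked by a fixed undirected network $G$ without self-links and with maximal degree $\Delta$. Its connected components are called villages; there may be only one. A non-random set $\mathcal I$ of IPs is informed at date $0$. The indicators $S_{it}$ and $Y_{it}$ record whether $i$ is informed, and whether she has adopted, after $t$ exchanges. The four periods of Stephan (2023a) correspond to $T=3$ exchanges. Throughout, $p,q\in(0,1)$ and $a=1-q$.

\medskip
\textbf{Assumption 1:} Information exchange.\\
In each exchange, every informed individual sends the news to each friend with probability $q$, independently across senders, receivers and dates. Informed individuals stay informed.

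\medskip
\textbf{Assumption 2:} Participation.\\
$Y_{it}=A_iS_{it}$, where the types $A_i$ are i.i.d.\ Bernoulli$(p)$ and independent of the exchanges.

\medskip
\textbf{Assumption 3:} Data.\\
The researcher sees $G$, the outcomes $Y_{it}$ for $0\le t\le T$, and a non-random list $\mathcal L\subseteq\mathcal I$ of recorded IPs.

\medskip
\textbf{Assumption 4:} Size and horizon.\\
A sequence of integers $\ell=\ell_N$ with $(\log N)^3\le\ell\le N^{o(1)}$ is given, and $\Delta\le\ell$. The horizon is either \emph{short}, meaning that $1\le T\le\ell$ and $|\mathcal L|\ge N/\ell$, or \emph{full}, meaning that $T=\infty$ and every village contains an IP.

\medskip
Assumptions 1 and 2 describe the process in Stephan (2023a), where in addition $\mathcal L=\mathcal I$. With a full horizon, $\mathcal L$ may be empty. Everybody is then informed eventually, so all types are observed, but the dates at which non-adopters were informed are not.

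Write $j\sim i$ if $i$ and $j$ are friends, and let
\[
K_{it}=\sum_{j\sim i}S_{jt},\qquad X_{it}=\sum_{j\sim i}Y_{jt}.
\]
An \emph{exposure} is a pair $(i,t)$ with $t<T$, $S_{it}=0$ and $K_{it}\ge1$. It \emph{fails} if $S_{i,t+1}=0$. Let $M$ be the number of failed exposures. If $M=0$, even the complete history is compatible with $q=1$. I therefore state rates on the event $M\ge N/\ell$. For example, this event has probability tending to one under a full horizon with bounded degrees and $|\mathcal I|\le N/2$, because each exposure fails with conditional probability at least $a^\Delta$.

\section{Individual-Specific Moment Conditions}

\subsection{Mean-Conditions at Every Date}

Define the observable weights
\[
U_{it}=p-Y_{it}\quad\text{(short horizon)},\qquad U_{it}=A_i-Y_{it}\quad\text{(full horizon)}.
\]
Condition on the entire information history $S$. Then $U_{it}$ has mean $p(1-S_{it})$ and depends only on $A_i$, while $X_{it}$ is Binomial$(K_{it},p)$ and depends only on the types of the friends of $i$. For a complex number $w$, put
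\[
z=1-p+pw,\qquad \psi(w)=(1-q)w-q(1-p)/p,
\]
so that $1-p+p\psi(w)=az$. With $0^0=1$,
\begin{align*}
E[U_{i,t+1}w^{X_{it}}\mid S]&=p(1-S_{i,t+1})z^{K_{it}},\\
E[U_{it}\psi(w)^{X_{it}}\mid S]&=p(1-S_{it})(az)^{K_{it}}.
\end{align*}
Given the history up to date $t$, the mean of $1-S_{i,t+1}$ is $(1-S_{it})a^{K_{it}}$. The two right-hand sides therefore have the same expectation, which proves the following.

\begin{theorem}\label{T1}
Under Assumptions 1 and 2, for every network, every set of IPs, all $i,t,w$ and either choice of weights,
\[
g_{it}(w)=U_{i,t+1}\,w^{X_{it}}-U_{it}\,\psi(w)^{X_{it}}
\]
has expectation zero.
\end{theorem}

\subsection{Within-Village Correlation}

For $1\le x\le\Delta$, aggregate the weights into
\[
R_x=\sum_i\sum_{t<T}U_{it}\mathbf 1\{X_{it}=x\},\qquad
W_x=\sum_i\sum_{t<T}U_{i,t+1}\mathbf 1\{X_{it}=x\}.
\]
Let $\nu_k$ be the number of exposures with $K_{it}=k$, and $\mu_k$ the number of these that fail. With $b_p(x,k)=\binom kx p^x(1-p)^{k-x}$, define
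\[
\rho_x(p,a,\nu)=p\sum_{k=1}^{\Delta}\nu_k\,a^k\,b_p(x,k).
\]
Then $E[R_x\mid S]=\rho_x(p,1,\nu)$ and $E[W_x\mid S]=\rho_x(p,1,\mu)$.

The vector $\nu$ need not be close to its mean, since one early transmission can affect a whole village. I therefore treat its realized value as a nuisance parameter. Given $S$, the contributions of individuals more than two links apart are independent. Moreover, $\mu_k$ is close to $a^k\nu_k$ whatever $\nu$ turns out to be. No covariance between outcomes has to be computed.

\subsection{Parameter Identification}

Let $f(z)=N^{-1}\sum_k k\nu_kz^{k-1}$. Differentiating the binomial theorem gives
\begin{equation}\label{gf}
\sum_{x\ge1}x\,\rho_x(p,a,\nu)\,w^{x-1}=Np^2\,a\,f\big(a(1-p+pw)\big).
\end{equation}
Thus $R$ measures $f(z)$ and $W$ measures $af(az)$. Comparing them identifies $a$.

Each measurement is precise only on a disc. For an exposure with $K_{it}=k$, the second moment of $w^{X_{it}}$ is $(1-p+p|w|^2)^k$, which is bounded in $k$ only if $|w|\le1$. With a full horizon, $U_{i,t+1}$ vanishes unless the exposure fails, and this contributes a further factor $a^k$. Accordingly, set
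\[
s=1\quad\text{(short horizon)},\qquad s=\frac{ap}{1-a+ap}\quad\text{(full horizon)},
\]
\[
D_1=\{1-p+pw:|w|\le1\},\qquad D_2=\{a(1-p+pw):|w|\le s^{-1/2}\}.
\]
The disc $D_1$ has left endpoint $r_1=1-2p$ and touches the unit circle at $1$. The disc $D_2$ has right endpoint $r_2=a(1-p)+ap/\sqrt s<1$.

If $r_2\ge r_1$, put $\beta=1$. Otherwise let $\omega(z)$ be the probability that planar Brownian motion started at $z$ hits $D_1\cup D_2$ before the unit circle, and put
\begin{equation}\label{beta}
\beta=\min_{r_2\le x\le r_1}\omega(x)\in(0,1).
\end{equation}
Where the design matters, I write $\beta_{\rm short}$ or $\beta_{\rm full}$.

The condition $r_2\ge r_1$ is \eqref{thr}. This is immediate for a short horizon, and also when $p\ge1/2$. For a full horizon and $p<1/2$, put $v=1-a+ap>p$. The condition reads $\sqrt{apv}\ge v-2p$, and
\[
(1-p)\big((v-2p)^2-apv\big)=(v-p)\big(v-4p(1-p)\big).
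\]
Since $4p(1-p)>2p$, it is equivalent to $v\le4p(1-p)$, which is \eqref{thr}.

\section{The Minimum Distance Estimator}

\subsection{The Objective Function}

Let $\hat p$ be the share of adopters in $\mathcal L$ for a short horizon, and in the whole population for a full horizon. Let $\hat R_x,\hat W_x$ be $R_x,W_x$ with $\hat p$ in place of $p$. Define
\[
\dist(u,v)=\frac{|u-v|}{\sqrt N}\quad\text{(short)},\qquad
\dist(u,v)=|\sqrt u-\sqrt v|\quad\text{(full)},
\]
and $\mathcal N=\{\nu'\in[0,\infty)^\Delta:\sum_k\nu'_k\le N\ell\}$. The objective function is
\[
\hat Q(q')=\min_{\nu'\in\mathcal N}\ \max_{1\le x\le\Delta}\ \max\Big\{\dist\big(\hat R_x,\rho_x(\hat p,1,\nu')\big),\ \dist\big(\hat W_x,\rho_x(\hat p,1-q',\nu')\big)\Big\}.
\]
A grid point $q'\in\{1/N,\dots,(N-1)/N\}$ is \emph{accepted} if $\hat Q(q')\le\ell^4$. Let $\hat I$ be the smallest interval containing all points within $1/N$ of an accepted point, or $[0,1]$ if none is accepted. The estimator $\hat q$ is its midpoint.

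Acceptance is a linear feasibility problem with $O(\ell)$ variables and constraints. The square roots of the counts may be rounded to integers without affecting the proofs. The counts are obtained by sorting the adoption dates of each individual's friends. The total time is therefore $N^{1+o(1)}$.

\subsection{Consistency and Rate}

\begin{theorem}\label{T2}
Fix $p,q\in(0,1)$ and $\varepsilon>0$. Take any sequence of models satisfying Assumptions 1--4, all with short or all with full horizon, with adoption probability $p$ and diffusion probabilities $q_N\to q$. Then, with probability tending to one, $|\hat p-p|\le\ell/\sqrt N$ and $q_N\in\hat I$. Moreover, with $\beta$ the exponent of the design at $(p,q)$,
\[
P\Big(\operatorname{length}(\hat I)>N^{-\beta/2+\varepsilon},\ M\ge N/\ell\Big)\to0 .
\]
If $\Delta=o(\log N)$, this holds with $1$ in place of $\beta$.
\end{theorem}

As the sequence is arbitrary, the statement is uniform over networks and IPs. The estimator does not use the value of $\beta$.

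\subsection{Optimality}

\begin{theorem}\label{T3}
Fix $p,q\in(0,1)$, $\varepsilon>0$ and $\ell$ as in Assumption 4. Let $\beta=\beta_{\rm short}$ if $T=1$, and $\beta=\beta_{\rm full}$ if $T=\infty$ or $2\le T\le\ell$. There are networks with $\Delta=O((\log N)^{3/2})$ and lists $\mathcal L$ with the following property. For every sequence of estimators $\tilde q$, which may use $p$, there are diffusion probabilities $q_N\to q$ and sets $\mathcal I\supseteq\mathcal L$ with $|\mathcal I\setminus\mathcal L|=o(|\mathcal L|)$ such that Assumptions 1--4 hold and
\[
P\Big(|\tilde q-q_N|\ge N^{-\beta/2-\varepsilon},\ M\ge N/\ell\Big)\ge\tfrac12-o(1).
\]
With $1$ in place of $\beta$, the same holds with $\mathcal I=\mathcal L$ and $\Delta=1$.
\end{theorem}

For $T=1$ and $T=\infty$, Theorems \ref{T2} and \ref{T3} show that the minimax rate under Assumptions 1--4 is $N^{-\beta/2+o(1)}$.

\section{Comparison}

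\subsection{Short and Full Horizons}

Let $p<1/2$. Moving from one exchange to the full horizon raises the threshold from $q=2p$ to $q=p(3-4p)/(1-p)$. It strictly enlarges $D_2$, so $\beta_{\rm full}>\beta_{\rm short}$ whenever $\beta_{\rm short}<1$. Both exponents tend to zero as $p\to0$ with $q$ fixed, because both discs shrink to points.

The slow regime contains parameter values of applied interest. At $p=0.16$ the thresholds are $0.32$ and about $0.45$, whereas the estimate quoted in Stephan (2023a) is $(\hat p,\hat q)=(0.16,0.79)$. This locates the parameters only. It does not say that the networks in that application are worst cases.

\subsection{Complete and Incomplete Lists}

Suppose that $T=1$ and $\mathcal L=\mathcal I$. The number of adopters among the non-IPs is then a sum of independent indicators. Its mean is a known increasing function of $q$, given $p$, with derivative at least $pE[M]$. Matching this mean, as the two-moment estimator of Stephan (2023a) does, gives error $N^{-1/2+o(1)}$ when $E[M]\ge N^{1-o(1)}$. Hence for $T=1$, losing a vanishing fraction of the list can cost a power of $N$ if and only if $q>2p$.

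\section{Conclusion}

Closed-form moment conditions exist at every date, and they require no reception probabilities. Under Assumptions 1--4, and with enough failed exposures, they yield an estimator with the optimal exponent for one exchange and for the full horizon.

Two questions are not settled here. The first is the exact exponent for $2\le T<\infty$ when $q>2p$. The second is whether a complete list of IPs restores the rate $N^{-1/2+o(1)}$ for all $(p,q)$ at long horizons. The results are asymptotic, and I have not tuned the tolerance $\ell^4$ for use in small samples.

\section{Appendix - Proofs of Theorems 2 and 3}

\subsection{Three Lemmas on the Two Discs}

Let $\mathbb D$ be the open unit disc. When $r_2<r_1$, the domain $\Omega=\mathbb D\setminus(D_1\cup D_2)$ is doubly connected and contains the annulus $r_2<|u|<r_1$. The function $\omega$ is continuous on $\overline{\mathbb D}\setminus\{1\}$. There it equals $1$ on the two discs and $0$ on the unit circle. It is harmonic on $\Omega$, with values in $(0,1)$, and superharmonic on $\mathbb D$.

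\begin{lemma}\label{L1}
Let $r_2<r<r_1$. The even function $\phi\mapsto\omega(re^{i\phi})$ is strictly decreasing on $[0,\pi]$ and has a negative second derivative at $0$. The function $r\omega'(r)$ is strictly increasing. The minimum in \eqref{beta} is attained at a single point $x_*\in(r_2,r_1)$, and $\omega\le\beta$ on $|u|=x_*$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the reflection in the line through $0$ with angle $\phi\in(0,\pi)$. Consider the half of $\mathbb D$ on the side of the positive real axis. The discs have positive centres, so for $u$ in this half, $\sigma u\in D_j$ implies $u\in D_j$. Thus $\omega-\omega\circ\sigma$ is bounded and harmonic on the part of this half outside the discs. Its boundary values are nonnegative, except possibly at the point $1$. By the maximum principle it is nonnegative.

Hence the harmonic function $\partial_\phi\omega$ is nonpositive on the upper half of the annulus. It is not identically zero, since otherwise $\omega(-r_1)=\omega(r_1)=1$, although $-r_1\in\Omega$. So it is negative there. It vanishes on $(r_2,r_1)$ by symmetry, and Hopf's lemma gives $\partial_\phi^2\omega(r)<0$. Harmonicity now gives $(r\partial_r)^2\omega(r)>0$. The remaining claims follow because $\omega(r_2)=\omega(r_1)=1$.
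\end{proof}

\begin{lemma}\label{L2}
For each $N$, let $h$ and $F(u)=\sum_{k\ge1}F_ku^{k-1}$ be polynomials and let $\delta$ be real. Suppose that $F_k\ge0$ for all $k$, that $F(1)\le N^{o(1)}$, and that $F_{k_N}\ge N^{-o(1)}$ for some $k_N=o(\log N)$. Suppose also that $|h|\le N^{o(1)}$ on $\mathbb D$ and
\[
|h|\le N^{-1/2+o(1)}\ \text{ on }D_1,\qquad |h-\delta F|\le N^{-1/2+o(1)}\ \text{ on }D_2 .
\]
Then $|\delta|\le N^{-\beta/2+o(1)}$.
\end{lemma}

\begin{proof}
If $r_2\ge r_1$, evaluate at $r_2\in D_1\cap D_2$, where $F\ge N^{-o(1)}$.

Let $r_2<r_1$. A harmonic conjugate $\omega^*$ on $\Omega$ has a single period. So for some $\kappa>0$ the function $\Psi=\exp(\kappa(\omega+i\omega^*))$ is single-valued. As $\partial_\phi\omega=0$ on $(r_2,r_1)$, it can be chosen positive there. It is bounded, and by reflection it extends across $\partial\Omega\setminus\{1\}$. Take $n=\lceil(\log N)/(2\kappa)\rceil$, so that $|\Psi^n|$ is of order $N^{\omega/2}$.

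Apply Cauchy's theorem to $\Omega$ with a shrinking neighbourhood of $1$ removed. This gives
\[
\oint_{|u|=1}h\Psi^n\,du=\oint_{\partial D_1}h\Psi^n\,du+\oint_{\partial D_2}h\Psi^n\,du .
\]
The first two integrals are at most $N^{o(1)}$ in modulus, and so is the integral of $(h-\delta F)\Psi^n$ over $\partial D_2$. Therefore
\begin{equation}\label{dual}
\Big|\delta\sum_kF_kc_k\Big|\le N^{o(1)},\qquad c_k=\frac1{2\pi i}\oint_{\partial D_2}u^{k-1}\Psi(u)^n\,du .
\end{equation}
Deforming the contour, for every $r\in(r_2,r_1)$,
\[
c_k=\frac{r^k}{2\pi}\int_{-\pi}^{\pi}e^{ik\phi}\,\Psi(re^{i\phi})^n\,d\phi .
\]
These numbers are real by symmetry. The choice $r=x_*$ gives $c_k=O(x_*^kN^{\beta/2})$.

Fix a small $\eta>0$. For $k\le\eta n$, Lemma \ref{L1} allows us to choose $r$ in a fixed compact subinterval of $(r_2,r_1)$ with $\kappa r\omega'(r)=-k/n$. Then
\[
\frac{ik\phi}{n}+\log\Psi(re^{i\phi})=\kappa\omega(r)-\tfrac12\sigma_r^2\phi^2+O(|\phi|^3),\qquad \sigma_r^2=-\kappa\,\partial_\phi^2\omega(r)>0,
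\]
and $|\Psi(re^{i\phi})|$ has its only maximum at $\phi=0$. Laplace's method gives, uniformly for $k\le\eta n$,
\[
c_k=(1+o(1))\,\frac{r^ke^{\kappa n\omega(r)}}{\sqrt{2\pi n\sigma_r^2}}>0 .
\]
Since $\omega(r)\ge\beta$, the term $F_{k_N}c_{k_N}$ is at least $N^{\beta/2-o(1)}$. The terms with $k>\eta n$ total at most $x_*^{\eta n}N^{\beta/2+o(1)}$ in modulus, which is smaller by a power of $N$. So $\sum_kF_kc_k\ge N^{\beta/2-o(1)}$, and \eqref{dual} gives the claim.
\end{proof}

Write $D_j^\eta$ for the closed $\eta$-neighbourhood of $D_j$.

\begin{lemma}\label{L3}
Let $r_2<r_1$ and $\beta<\beta'<1$. There are $\eta,C>0$ with the following property. For every $N\ge2$ and every real polynomial $d$ with $|d|\le1$ on $|u|\le r_1$, there is a real polynomial $H$ of degree at most $C\log N$ such that $H(1)=0$, $|H|\le CN^{\beta'/2}$ on $\mathbb D$, and
\[
|H|\le CN^{(\beta'-1)/2}\ \text{ on }D_1^\eta,\qquad |H-d|\le CN^{(\beta'-1)/2}\ \text{ on }D_2^\eta .
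\]
\end{lemma}

\begin{proof}
I use the following case of H\"ormander (1990, Theorem 4.4.2). If $\varphi$ is subharmonic on the disc $|u|<\lambda$ and $\int|e_0|^2e^{-\varphi}<\infty$, then $\bar\partial v=e_0$ has a solution with $\int|v|^2e^{-\varphi}\le(1+\lambda^2)^2\int|e_0|^2e^{-\varphi}$. The integrals are area integrals over that disc.

For $\lambda>1$ put $\omega_\lambda(u)=\omega(u/\lambda)$. Its minimum over $D_1\cup D_2$ tends to $1$ as $\lambda\downarrow1$. On $D_2$ this follows from continuity. For $D_1$, note that $\omega$ is at least the probability of hitting $D_1$ alone:
\[
\omega(u)\ge\min\Big\{1,\ \frac p{1-p}\cdot\frac{1-|u|^2}{|1-u|^2}\Big\}.
\]
The set $D_1/\lambda$ lies in the disc with diameter $[r_1/\lambda,1]$. There the right-hand side is at least $\frac p{1-p}\cdot\frac{\lambda+r_1}{\lambda-r_1}$, which tends to $1$.

Put $\gamma=(\beta'-\beta)/2$. Fix $\lambda$ close to $1$, and then $\eta$ small, such that $1+2\eta<\lambda$ and:
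\begin{itemize}
\item $\omega_\lambda\ge1-\gamma$ on $D_1^{2\eta}\cup D_2^{2\eta}$;
\item $\omega_\lambda\le\beta+\gamma$ on the ring $\lambda x_*\le|u|\le\lambda x_*+\eta$, which is possible by Lemma \ref{L1};
\item $r_2+2\eta<\lambda x_*$ and $\lambda x_*+3\eta<r_1$.
\end{itemize}
Let $\chi$ be a smooth cutoff that equals $1$ inside the ring and $0$ outside it. Take $\varphi=-\omega_\lambda\log N$ and $e_0=d\,\bar\partial\chi$. The solution $v$ satisfies $\int|v|^2N^{\omega_\lambda}=O(N^{\beta+\gamma})$.

The function $H_0=\chi d-v$ is holomorphic on $|u|<\lambda$, with $L^2$ norm $O(N^{\beta'/2})$. We have $H_0=-v$ on $D_1^{2\eta}$ and $H_0-d=-v$ on $D_2^{2\eta}$, and on these sets $v$ has $L^2$ norm $O(N^{(\beta'-1)/2})$. The mean value inequality turns the first bound into a uniform bound on $|u|\le1+2\eta$, and the others into uniform bounds on $D_1^\eta$ and $D_2^\eta$.

By Cauchy's estimates, truncating the Taylor series of $H_0$ at degree $O(\log N)$ changes it by at most $1/N$ on $|u|\le1+\eta$. Taking real parts of the coefficients preserves the bounds, by symmetry. Subtracting the value at $1\in D_1$ at most doubles them.
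\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Write $a_N=1-q_N$.

\emph{Step 1: concentration.} Each of the following holds with probability tending to one.

(i) Nobody has more than $\ell$ exposures, so that $\nu\in\mathcal N$. Indeed, each exposure fails with conditional probability at most $a_N$, and $Na_N^\ell\to0$.

(ii) $|\hat p-p|\le\ell/\sqrt N$, by Chebyshev's inequality.

(iii) $|\sqrt{\mu_k}-\sqrt{a_N^k\nu_k}|\le\sqrt\ell$ for all $k$. To see this, generate $S$ from independent sequences of i.i.d.\ Bernoulli$(a_N^k)$ variables, one sequence for each $k$. Treat the exposures in chronological order. An exposure with $K_{it}=k$ reads the next unused entry of sequence $k$ and fails if that entry is one. Then $\mu_k$ is the sum of the first $\nu_k$ entries. For a binomial variable $B$, the Chernoff bound and the inequality $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$ give
\[
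P\big(|\sqrt B-\sqrt{EB}|>\sqrt\ell\big)\le2e^{-\ell}.
\]
Take a union bound over $k\le\ell$ and all initial segments of length at most $N\ell$.

(iv) Every $R_x$ and $W_x$ is within $\dist$-distance $\ell^3$ of its conditional mean given $S$. Fix a history satisfying (i), and write the count as $\Xi=\sum_i\xi_i$, with one summand per individual. All moments in this paragraph are conditional on $S$. Each $\xi_i$ is independent of all but $\ell^2+1$ of the summands, so $\operatorname{Var}\Xi\le2\ell^2\sum_iE\xi_i^2$. For a short horizon, $|\xi_i|\le\ell$. For a full horizon, only exposures contribute, so $0\le\xi_i\le\ell$ and $\operatorname{Var}\Xi\le2\ell^3E\Xi$. As $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$, in both cases $E[\dist(\Xi,E\Xi)^2]\le2\ell^4$. Markov's inequality and a union bound over at most $2\ell$ counts give a failure probability of at most $4/\ell$.

From now on assume (i)--(iv). All bounds below are uniform over these outcomes.

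\emph{Step 2: coverage.} By (iii) and the Euclidean triangle inequality, the square roots of $\rho_x(p,1,\mu)$ and $\rho_x(p,a_N,\nu)$ differ by at most $\ell$. Both quantities are at most $N\ell$, so their distance is at most $2\ell^{3/2}$ in either design. Replacing $p$ by $\hat p$ moves each count by a distance of at most $\ell^2$. Hence
\begin{equation}\label{conc}
\dist\big(\hat R_x,\rho_x(p,1,\nu)\big)\le2\ell^3,\qquad \dist\big(\hat W_x,\rho_x(p,a_N,\nu)\big)\le2\ell^3 .
\end{equation}
Changing $p$ to $\hat p$, or $a_N$ by at most $1/N$, multiplies each term of $\rho_x$ by $1+O(\ell^2/\sqrt N)$. For any vector in $\mathcal N$ this moves $\rho_x$ by a distance $O(\ell^3)$. So for large $N$ the grid point nearest to $q_N$ is accepted, and $q_N\in\hat I$.

\emph{Step 3: a preliminary rate.} Suppose that $M\ge N/\ell$. Let $q'=1-a'$ be the accepted point farthest from $q_N$, and $\nu'$ a minimizer in $\hat Q(q')$. By Step 2,
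\begin{equation}\label{close}
\begin{aligned}
\dist\big(\rho_x(p,1,\nu),\rho_x(p,1,\nu')\big)&\le2\ell^4,\\
\dist\big(\rho_x(p,a_N,\nu),\rho_x(p,a',\nu')\big)&\le2\ell^4 .
\end{aligned}
\end{equation}
In either design the corresponding absolute differences are at most $N^{1/2+o(1)}$. Define $\tilde f$ from $\nu'$ as $f$ is defined from $\nu$, and put $h=f-\tilde f$. Then $|h|\le2\ell^2$ on $\mathbb D$, and \eqref{gf} gives
\begin{equation}\label{first}
|h|\le N^{-1/2+o(1)}\ \text{ on }D_1,\qquad |a_Nf(a_N)-a'\tilde f(a')|\le N^{-1/2+o(1)} .
\end{equation}
The two-constants theorem yields $|h(a_N)|\le N^{-c}$ for some constant $c\in(0,1/2)$. By (iii),
\[
f(a_N)\ge N^{-1}\sum_ka_N^k\nu_k\ge N^{-1}(\sqrt M-\ell)^2\ge\frac1{2\ell},
\]
so $\tilde f(a_N)\ge1/(4\ell)$. As $\tilde f$ is nondecreasing on $[0,1]$,
\begin{equation}\label{prelim}
|a_N-a'|\,\tilde f(a_N)\le|a_N\tilde f(a_N)-a'\tilde f(a')|\le|h(a_N)|+N^{-1/2+o(1)} .
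\end{equation}
Thus $\theta=a'/a_N$ equals $1+O(N^{-c/2})$, and $\theta^k\le2$ for all $k\le\ell$.

If $\Delta=o(\log N)$, evaluating \eqref{gf} at the bounded value $w=(a_N-1+p)/p$ gives $|h(a_N)|\le e^{O(\Delta)}N^{-1/2+o(1)}=N^{-1/2+o(1)}$. Then \eqref{prelim} proves the last claim of the theorem.

\emph{Step 4: the sharp rate.} Let $s_N$ be the value of $s$ at $q_N$. I claim that
\begin{equation}\label{weighted}
|\rho_x(p,a_N,\nu)-\rho_x(p,a',\nu')|\le N^{1/2+o(1)}s_N^{x/2}.
\end{equation}
For a short horizon this is \eqref{close}. For a full horizon, use
\begin{equation}\label{nb}
\sum_{k\ge x}t^kb_p(x,k)=\frac{(tp)^x}{(1-t+tp)^{x+1}},\qquad 0<t\le1 .
\end{equation}
Together with $\theta^k\le2$, this bounds both terms in \eqref{weighted} by $2N\ell s_N^x$. Their square roots differ by at most $2\ell^4$, and the claim follows.

By \eqref{gf} and \eqref{weighted}, $|f(u)-\theta\tilde f(\theta u)|\le N^{-1/2+o(1)}$ on the second disc formed with $q_N$. This polynomial is at most $3\ell^2$ in modulus on $\mathbb D$, and these discs converge to $D_2\subset\mathbb D$. By Hadamard's three-circles theorem the same bound, with a different $o(1)$, holds on $D_2$. Now
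\[
f(u)-\theta\tilde f(\theta u)=h(u)-(\theta-1)F(u),\qquad F_k=\frac{k\nu'_k}{N}(1+\theta+\dots+\theta^{k-1}).
\]
Here $F_k\ge0$, $F(1)\le2\ell^3$ and $F(a_N)\ge\tilde f(a_N)\ge1/(4\ell)$. So $F_ka_N^{k-1}\ge1/(4\ell^2)$ for some $k$, and this forces $k=O(\log\ell)=o(\log N)$. Lemma \ref{L2} and \eqref{first} give $|\theta-1|\le N^{-\beta/2+o(1)}$. Hence $\hat I$ has length at most $N^{-\beta/2+o(1)}$.
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
First let $T\in\{1,\infty\}$, with the corresponding $s$, $D_2$ and $\beta$. I construct two values of the diffusion probability, each with a random set of IPs, that cannot be told apart.

\emph{Step 1: two distributions.} Put $\gamma=\varepsilon/3$. If $\beta<1$, choose $\beta<\beta'<\min\{1,\beta+\gamma\}$; otherwise put $\beta'=1$. Let
\[
\delta=N^{-\beta'/2-\gamma},\qquad q'=q+\delta,\qquad a'=1-q' .
\]
Choose an integer $k_1=O(\log N)$ with $a^{k_1}\le N^{-2}$ that, if $\beta<1$, exceeds the degree bound in Lemma \ref{L3}. Put $k_0=\lceil2(k_1+1)/p\rceil$ and
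\[
d(u)=\sum_{k=0}^{k_0}\big((a'/a)^k-1\big)u^k .
\]
On each compact subset of $\mathbb D$, $d=O(\delta)$. Lemma \ref{L3}, after rescaling, gives a real polynomial $H(u)=\sum_{k\le k_1}H_ku^k$ with $H(1)=0$, $\max_k|H_k|=O(N^{-\gamma})$ and
\begin{equation}\label{small}
\sup_{D_1^\eta}|H|+\sup_{D_2^\eta}|H-d|=O(N^{-1/2-\gamma}).
\end{equation}
If $\beta=1$, the same holds with $H=0$ and any fixed $\eta\in(0,1-r_2)$. For large $N$,
\[
\alpha_k=\frac{1+H_k}{k_0+1},\qquad \alpha'_k=\frac1{k_0+1},\qquad 0\le k\le k_0,
\]
are probability distributions. They satisfy
\begin{equation}\label{diff}
\sum_k(\alpha_k-\alpha_k')z^k=\frac{H(z)}{k_0+1},\qquad
\sum_k\big(\alpha_ka^k-\alpha'_k(a')^k\big)z^k=\frac{(H-d)(az)}{k_0+1}.
\end{equation}

\emph{Step 2: the villages.} Let $m=\lceil(\log N)^{3/2}\rceil$. A village consists of a centre, her $m$ friends, and $m$ anchors, with every anchor linked to every one of the friends. Take $V=\lfloor N/(2m+1)\rfloor$ villages and leave the remaining individuals isolated. The list $\mathcal L$ consists of the anchors and the isolated individuals.

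Independently in each village, draw a number $K$ and make a uniformly chosen set of $K$ friends unrecorded IPs. Under the first hypothesis, $K$ has law $\alpha$ and the diffusion probability is $q$. Under the second, they are $\alpha'$ and $q'$. Assumption 4 holds, and $|\mathcal I\setminus\mathcal L|\le Vk_0=o(|\mathcal L|)$.

Outside an event of probability at most $Na^m\to0$, all friends are informed by date $1$ and all centres by date $2$. We may therefore replace the data by the idealized data in which this always happens.

In one village, let $J$ be the number of friends with $A_j=1$ and $X$ the number of these who are IPs. Let $Z$ indicate that the centre is uninformed at date $1$, and let $A$ be her type. By symmetry, the idealized data can be simulated, in the same way under both hypotheses, from
\[
(J,X,Z)\ \text{ if }T=\infty,\qquad (J,X,A(1-Z))\ \text{ if }T=1 .
\]
It suffices to compare the laws of these triples.

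\emph{Step 3: differences of probabilities.} The law of $J$ is Binomial$(m,p)$ under both hypotheses, and $J$ is independent of $(K,Z)$. By Hoeffding's inequality, $\bar p=J/m$ is within $(\log N)^{-1/5}$ of $p$, except with probability $o(N^{-2})$. Fix such a $J$ and define
\[
B(x,k)=P(X=x\mid K=k,J),
\]
\[
P_x=\sum_k\alpha_kB(x,k),\qquad \bar P_x=\sum_k\alpha_ka^kB(x,k).
\]
These are the conditional probabilities of $\{X=x\}$ and $\{X=x,Z=1\}$ under the first hypothesis. Primes denote the second.

Given $J$, the friends' types are i.i.d.\ Bernoulli$(\bar p)$ variables conditioned on having sum $J$. With $y=1-\bar p+\bar pe^{i\phi}$, this gives
\[
\sum_xB(x,k)w^x=\frac1{2\pi\,b_{\bar p}(J,m)}\int_{-\pi}^{\pi}e^{-iJ\phi}\,(1-\bar p+\bar pwe^{i\phi})^k\,y^{m-k}\,d\phi .
\]
Here $b_{\bar p}(J,m)\ge1/(m+1)$, since $J$ is a mode. Let $|w|\le s^{-1/2}$ and $k\le k_0$. For $|\phi|>(\log N)^{-1/5}$, the integrand has modulus at most $N^{O(1)}\exp(-c(\log N)^{11/10})=o(N^{-2})$, for some $c>0$. For the other $\phi$ it equals $e^{-iJ\phi}y^mz^k$, where $|y|\le1$ and
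\[
z=(1-\bar p+\bar pwe^{i\phi})/y=1-p+pw+o(1).
\]
For large $N$ we have $z\in D_1^\eta$ if $|w|=1$, and $az\in D_2^\eta$ if $|w|=s^{-1/2}$. We may assume $\gamma<1$. Sum over $k$, use \eqref{small} and \eqref{diff}, and apply Cauchy's estimates in $w$. The result is
\begin{equation}\label{cells}
|P_x-P'_x|\le N^{-1/2-\gamma+o(1)},\qquad |\bar P_x-\bar P'_x|\le N^{-1/2-\gamma+o(1)}s^{x/2}.
\end{equation}

\emph{Step 4: Hellinger distance.} In terms of falling factorials,
\[
B(x,k)=\binom kx\frac{(J)_x(m-J)_{k-x}}{(m)_k}.
\]
Since $k_0=O(\log N)=o(m)$ and $\bar p=p+o(1)$, we have $B(x,k)\ge N^{-o(1)}b_p(x,k)$ uniformly for $k\le k_0$.

After normalization, the terms of \eqref{nb} form a shifted negative binomial law with mean at most $(x+1)/p$. For $x\le k_1$, Markov's inequality shows that at least half of the sum comes from $k\le k_0$. Hence, for $x\le k_1$,
\[
\bar P'_x\ge N^{-o(1)}\Big(\frac{ap}{1-a+ap}\Big)^x,\qquad
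P'_x-\bar P'_x\ge q\sum_{k\ge1}\alpha'_kB(x,k)\ge N^{-o(1)} .
\]
For $x=0$, the last bound uses the term $k=1$.

For each $x$, the triple has two cells. If $T=\infty$, their probabilities are $\bar P_x$ and $P_x-\bar P_x$. If $T=1$, they are $p(P_x-\bar P_x)$ and $(1-p)P_x+p\bar P_x$. In either case, \eqref{cells} and $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ show that the cells with $x\le k_1$ contribute at most $N^{-1-2\gamma+o(1)}$ to the squared Hellinger distance.

For $x>k_1$ we have $P_x=P'_x$, and $\sum_{x>k_1}(\bar P_x+\bar P'_x)\le2a^{k_1}$. As $(\sqrt u-\sqrt v)^2\le|u-v|$, these cells contribute $O(N^{-2})$. The squared Hellinger distance for one village is thus $o(1/N)$. The villages are independent, so the total variation distance between the two laws of the data tends to zero.

\emph{Step 5: conclusion.} Any estimate is at least $\delta/2$ away from $q$ or from $q'$. So under one of the hypotheses the error is at least $\delta/2\ge N^{-\beta/2-\varepsilon}$ with probability at least $1/2-o(1)$.

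Each village with $K=1$ and $Z=1$ has a failed exposure at date $0$. The number of such villages is binomial with mean of order $N/(\log N)^{5/2}$. Hence $M\ge N/\ell$ with probability tending to one under both hypotheses. Finally, some fixed $\mathcal I$ in the support gives the event in the theorem at least its average probability.

For $2\le T\le\ell$, the data are a function of the full-horizon data, and the same exposures fail at date $0$. The bound with $\beta_{\rm full}$ therefore applies.

For the last claim, take $\lfloor N/2\rfloor$ disjoint linked pairs, each with one recorded IP, and let any remaining individual be a recorded IP. The complete history consists of i.i.d.\ geometric waiting times. For $q$ and $q+2N^{-1/2-\varepsilon}$, their laws have squared Hellinger distance $O(N^{-1-2\varepsilon})$ per pair, and $M$ is of order $N$. The same two-point argument applies.
\end{proof}

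\section{Bibliography}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em}
\item Banerjee, A., A.~G. Chandrasekhar, E.~Duflo, and M.~O. Jackson (2013). The diffusion of microfinance. \emph{Science 341}, 1236498.
\item De, A., R.~O'Donnell, and R.~A. Servedio (2017). Sharp bounds for population recovery. arXiv:1703.01474.
\item Fuchs, W.~H.~J. (1978). On the degree of Chebyshev approximation on sets with several components. \emph{Izv. Akad. Nauk Armyan. SSR 13}, 396--404.
\item Goel, S., D.~M. Kane, and A.~R. Klivans (2019). Learning Ising models with independent failures. \emph{Conference on Learning Theory}. arXiv:1902.04728.
\item He, X., K.~Xu, D.~Kempe, and Y.~Liu (2016). Learning influence functions from incomplete observations. arXiv:1611.02305.
\item Honor\'e, B.~E. and E.~Tamer (2006). Bounds on parameters in panel dynamic discrete choice models. \emph{Econometrica 74}, 611--629.
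\item H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables} (3rd ed.). North-Holland.
\item Lokhov, A.~Y. (2016). Reconstructing parameters of spreading models from partial observations. arXiv:1608.08698.
\item Moitra, A. and M.~Saks (2013). A polynomial time algorithm for lossy population recovery. \emph{IEEE Symposium on Foundations of Computer Science}.
\item Nakamura, T. (1990). Corrected score function for errors-in-variables models: Methodology and application to generalized linear models. \emph{Biometrika 77}, 127--137.
\item Polyanskiy, Y., A.~T. Suresh, and Y.~Wu (2017). Sample complexity of population recovery. \emph{Conference on Learning Theory}. arXiv:1702.05574.
\item Stephan, L.~S.~S. (2023a). Moment-based estimation of diffusion and adoption parameters in networks. arXiv:2309.01489.
\item Stephan, L.~S.~S. (2023b). A trimming estimator for the latent-diffusion-observed-adoption model. arXiv:2309.01471.
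\item Walsh, J.~L. (1969). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain} (5th ed.). American Mathematical Society.
\end{list}

\end{document}
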